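\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UN}{\mathrm{U}(N)}
\newcommand{\GL}{\mathrm{GL}_N(\mathbb{C})}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Exact Distribution of the Generalized Singular Values in Two-User MIMO-NOMA with Rician Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subchannel rates of a multiple-input multiple-output (MIMO) non-orthogonal multiple access (NOMA) system precoded by the generalized singular value decomposition (GSVD) are functions of the generalized singular values (GSVs) of two channel matrices. This paper determines the exact joint distribution of the ordered GSVs of two independent Rician channels with i.i.d.\ complex Gaussian scattering. The line-of-sight (LoS) matrices are arbitrary, and so are the antenna numbers, provided that shared subchannels exist. With $N$ transmit antennas, the GSVs are distributed as the times at which the entries of a random walk on the highest weights of $\UN$ fall below their indices. This extends to matrices the classical identity between the Marcum $Q$-function and the difference of two Poisson variables. It expresses joint subchannel outage probabilities as series of explicit nonnegative terms, and it gives bounds that involve only the LoS singular values. The distribution of each ordered GSV is further reduced to a Pfaffian when the two LoS Gram matrices are affine functions of one matrix, and to an $r^2$-dimensional integral of a Hankel determinant when they have joint rank $r\le N/2$.
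\end{abstract}

\begin{IEEEkeywords}
Doubly noncentral distribution, generalized singular value decomposition (GSVD), Marcum $Q$-function, non-orthogonal multiple access (NOMA), outage probability, Pfaffian, Rician fading.
\end{IEEEkeywords}

\section{Introduction}
GSVD precoding turns a two-user MIMO downlink into parallel scalar subchannels, on which superposition coding can be used. The quality of a shared subchannel is described by one GSV of the pair of channel matrices. For Rayleigh fading, the exact distribution of the GSVs is that of a Jacobi ensemble \cite{ChenDing}. For Rician fading, Rao, Ding, Cumanan and Dai \cite{Rao} used operator-valued free probability to approximate the Cauchy transform of the GSVs, and hence the average rates, for large arrays. That approximation concerns a subchannel chosen at random. It does not describe the weakest or the $j$-th best subchannel, or the simultaneous outage of several subchannels.

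Tractable exact results have mostly been limited to a single noncentrality matrix. These include the joint density of the noncentral $F$ roots \cite{James}, the distribution of the largest such root \cite{Shimizu}, and the distributions of the ordered eigenvalues of an uncorrelated noncentral Wishart matrix \cite{Jin}. With two noncentrality matrices, densities can be expanded in the invariant polynomials of Davis \cite{Davis,Diaz}. These polynomials are hard to compute, and the expansion must still be integrated over the ordered roots. The main obstacle is that the two LoS Gram matrices need not commute, so the usual determinantal formulas do not apply.

The approach of this paper starts from a scalar identity \cite{Johnson}. If $h\sim\mathcal{CN}(\bar h,I_m)$, and $n_0,n_1$ are independent Poisson variables with means $\|\bar h\|^2$ and $b$, then
\begin{equation}\label{marcum}
\Pr\{\|h\|^2>b\}=Q_m\big(\sqrt2\,\|\bar h\|,\sqrt{2b}\big)=\Pr\{m+n_0-n_1\ge1\},
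\end{equation}
where $Q_m$ is the Marcum function. The integer $m+n_0-n_1$ labels a representation of $\mathrm U(1)$. It is shown below that \eqref{marcum} remains true for noncommuting matrices, and for several thresholds at once, when this integer is replaced by the label of a representation of $\UN$. The contributions are the following.

\begin{itemize}
\item Let $W$ be a complex noncentral Wishart matrix with identity covariance, and let $0\preceq B_1\preceq\dots\preceq B_L$. The numbers of positive eigenvalues of $W-B_1,\dots,W-B_L$ are proved to be jointly distributed as the Durfee ranks of explicit random highest weights (Theorem~\ref{T1}).
\item The exact joint distribution of the ordered GSVs is obtained for arbitrary LoS matrices and i.i.d.\ complex Gaussian scattering (Theorem~\ref{T2}). It gives subchannel outage probabilities as nonnegative series with a controlled truncation error, exact average rates, and outage bounds valid for all LoS orientations (Theorem~\ref{T3}).
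\item The marginal distributions are summed in two cases. If the LoS Gram matrices are affine functions of one matrix, as for the all-one LoS matrices simulated in \cite{Rao}, the result is a Pfaffian (Theorem~\ref{T4}). If they have joint rank $r\le N/2$, it is an $r^2$-dimensional integral of a Hankel determinant (Theorem~\ref{T5}).
\end{itemize}

Several ingredients come from earlier work. Random highest weights generated by tensor powers were studied by Biane \cite{Biane} and Kuperberg \cite{Kuperberg}, where random matrices appear in a central limit. Exact dualities between central orthogonal polynomial ensembles and discrete ensembles are given by Borodin and Olshanski \cite[Sec.~3.5]{BO}. Lemma~\ref{Lsupp} is a one-parameter form of the decomposition of $L^2(\UN)$ due to Kashiwara and Vergne \cite{KV}, and a direct proof is included. Combining the Harish-Chandra--Itzykson--Zuber (HCIZ) integral with Schur's Pfaffian is a device known from the Kontsevich model \cite{BW}. Low-rank integral representations for one noncentrality matrix appear in \cite{Onatski}.

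\section{System Model}
The model is that of \cite{Rao}. A base station with $N$ antennas serves two users with $M_1$ and $M_2$ antennas. The channel of user $i$ is
\[
H_i=\bar H_i+\widetilde H_i\in\C^{M_i\times N},
\]
where $\bar H_i$ is deterministic and all entries of $\widetilde H_1,\widetilde H_2$ are independent $\mathcal{CN}(0,1)$ variables. Write $W_i=H_i^HH_i$ and $\Omega_i=\bar H_i^H\bar H_i$. It is assumed that $M_1+M_2>N$, since otherwise no subchannel is shared. Put
\[
K_0=\max\{N-M_2,0\},\qquad S=\min\{M_1,N\}+\min\{M_2,N\}-N .
\]
Almost surely, the GSVD provides an invertible precoder $V$ with
\begin{equation}\label{gsvd}
V^HW_1V=\diag\Big(I_{K_0},\frac{\omega_1}{1+\omega_1},\dots,\frac{\omega_S}{1+\omega_S},O\Big),\qquad V^HW_2V=I-V^HW_1V,
\end{equation}
where $\omega_1\ge\dots\ge\omega_S>0$ are the GSVs. Let $l_1,l_2$ be the power fractions, and let $\gamma_i$ be the deterministic signal-to-noise ratio of user $i$ after path loss and long-term power normalization. The rates on the $j$-th shared subchannel are $R_1(\omega_j)$ and $R_2(\omega_j)$, where
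\[
R_1(\omega)=\log\Big(1+\frac{l_1\gamma_1\omega}{1+\omega}\Big),\qquad
R_2(\omega)=\log\Big(1+\frac{l_2\gamma_2}{l_1\gamma_2+1+\omega}\Big).
\]

Let $n_+(Z)$ be the number of positive eigenvalues of a Hermitian matrix $Z$. By \eqref{gsvd} and Sylvester's law of inertia,
\begin{equation}\label{count}
n(x):=n_+(W_1-xW_2)=K_0+\#\{j:\omega_j>x\},\qquad x\ge0 .
\end{equation}
No matrix is inverted in \eqref{count}, so the cases $M_2\ge N$ and $M_2<N$ can be treated together.

\section{Performance Analysis}

\subsection{Representations of the Unitary Group}
\begin{definition}
A signature is an integer vector $\nu=(\nu_1\ge\dots\ge\nu_N)$. Its Durfee rank is $\kappa(\nu)=\#\{i:\nu_i\ge i\}$. Thus, for $1\le k\le N$, one has $\kappa(\nu)\ge k$ if and only if $\nu_k\ge k$.
\end{definition}

Signatures are the highest weights of the irreducible representations of $\UN$, and these representations extend holomorphically to $\GL$. Denote by $\chi_\nu$, $d_\nu$ and $\mathcal M_\nu$ the character, the dimension and the span of the matrix coefficients of type $\nu$. Integrals over $\UN$ use the Haar probability measure. The following standard facts are needed \cite{GW,Fulton}.

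\begin{itemize}
\item[(F1)] In a unitary representation $\pi$, the orthogonal projection onto the component of type $\nu$ is $E_\nu=d_\nu\int\chi_\nu(U^{-1})\pi(U)\,dU$. The entries of $\pi(U)E_\nu$ belong to $\mathcal M_\nu$.
\item[(F2)] The space $\mathcal M_\nu$ is spanned by the functions $U\mapsto h_\nu(gUg')$ with $g,g'\in\UN$. Here
$h_\nu(U)=(\det U)^{\nu_N}\prod_{j=1}^{N-1}\delta_j(U)^{\nu_j-\nu_{j+1}}$,
and $\delta_j$ is the leading principal minor of order $j$.
\item[(F3)] If $\nu$ occurs in the tensor product of types $\lambda$ and $\mu$, then $\nu_{i+j-1}\le\lambda_i+\mu_j$ and $\nu_{i+j-N}\ge\lambda_i+\mu_j$ whenever the indices are in range. Tensoring with $U\mapsto U$ raises one entry of a signature by one. Tensoring with $U\mapsto U^{-T}$ lowers one entry by one.
\item[(F4)] Let $\Delta(u)=\prod_{i<j}(u_i-u_j)$, $c_N=\prod_{j=1}^{N-1}j!$ and $\ell_i=\nu_i-i+1$. Then $\chi_\nu(\diag u)=\det[u_j^{\ell_i+N-1}]/\Delta(u)$ and $d_\nu=\Delta(\ell)/c_N$.
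\end{itemize}

\subsection{Random Signatures and the Inertia Identity}
Fix an integer $m\ge1$ and $N\times N$ matrices $\Omega,D_1,\dots,D_L\succeq0$. For $\bn=(n_0,\dots,n_L)\in\mathbb Z_{\ge0}^{L+1}$, consider the tensor product of $n_0+\dots+n_L$ copies of $\C^N$, divided into blocks $0,\dots,L$ of these sizes. On this space define
\begin{align*}
\rho_\bn&=\frac{e^{-\tr\Omega}\,\Omega^{\otimes n_0}}{n_0!}\otimes\bigotimes_{l=1}^L\frac{e^{-\tr D_l}\,(D_l^T)^{\otimes n_l}}{n_l!},\\
\pi^{(l)}(U)&=(\det U)^m\,U^{\otimes n_0}\otimes(U^{-T})^{\otimes(n_1+\dots+n_l)}\otimes I .
\end{align*}
Let $E^{(l)}_\nu$ be the projections (F1) of $\pi^{(l)}$. For signatures $\nu^1,\dots,\nu^L$, set
\begin{equation}\label{pdef}
p(\nu^1,\dots,\nu^L)=\sum_\bn\tr\big(\rho_\bn E^{(1)}_{\nu^1}\cdots E^{(L)}_{\nu^L}\big).
\end{equation}

\begin{lemma}\label{Lprob}
The numbers \eqref{pdef} form a probability distribution. With $\Phi(U)=(\det U)^me^{\tr\Omega(U-I)}$ and $U_{L+1}=I$, they equal
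\begin{equation}\label{pint}
\int_{\UN^L}\Phi(U_1)\prod_{l=1}^Le^{\tr D_l(U_l^{-1}-I)}\,d_{\nu^l}\,\chi_{\nu^l}(U_{l+1}U_l^{-1})\,dU_l .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{Aprob}.\end{proof}

Signatures are linked to inertia by the Fourier transform $\hat\mu(T)=\int e^{-\ii\tr TZ}\mu(dZ)$ on the space $\mathbb H$ of $N\times N$ Hermitian matrices. Let $\mathcal O_k$ be the set of nonsingular $Z\in\mathbb H$ with $n_+(Z)=k$. Let $\mathcal L_k$ consist of the Fourier transforms of the $L^2$ functions that vanish outside $\mathcal O_k$. By Plancherel's theorem, $L^2(\mathbb H)$ is the orthogonal sum of $\mathcal L_0,\dots,\mathcal L_N$. For $0<\epsilon\le1/2$ and a function $f$ on $\GL$, define
\[
u_\epsilon(T)=(I-\ii\epsilon T)\big(I+\ii(1-\epsilon)T\big)^{-1},\qquad
(C_\epsilon f)(T)=\det(I-\ii\epsilon T)^{-N}f(u_\epsilon(T)).
\]

\begin{lemma}\label{Lsupp}
Suppose that $f$ is a locally uniform limit on $\GL$ of finite sums of elements of the spaces $\mathcal M_\nu$ with $\kappa(\nu)=k$. Then $C_\epsilon f\in\mathcal L_k$.
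\end{lemma}
\begin{proof}See Appendix~\ref{Asupp}.\end{proof}

The matrix form of \eqref{marcum} can now be stated. None of the matrices in it are required to commute or to be invertible.

\begin{theorem}\label{T1}
Let $H=\bar H+\widetilde H\in\C^{m\times N}$, where $\bar H$ is deterministic and $\widetilde H$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries. Put $W=H^HH$ and $\Omega=\bar H^H\bar H$. Let $0=B_0\preceq B_1\preceq\dots\preceq B_L$ be deterministic, and let $(\nu^1,\dots,\nu^L)$ have the distribution \eqref{pdef} with $D_l=B_l-B_{l-1}$. Then
\[
\big(n_+(W-B_1),\dots,n_+(W-B_L)\big)\overset{d}{=}\big(\kappa(\nu^1),\dots,\kappa(\nu^L)\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{AT1}.\end{proof}

\subsection{The Joint Distribution of the GSVs}
Let $\Phi_i(U)=(\det U)^{M_i}e^{\tr\Omega_i(U-I)}$ for $i=1,2$.

\begin{theorem}\label{T2}
In the model of Section~II, for arbitrary $\bar H_1$ and $\bar H_2$, there is a right-continuous, piecewise constant process of signatures $(\nu(x))_{x\ge0}$ with the following properties.
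\begin{enumerate}
\item Each jump lowers one entry by one.
\item For $0=x_0\le x_1\le\dots\le x_L$, with $U_{L+1}=I$,
\begin{equation}\label{fdd}
\begin{aligned}
\Pr\{\nu(x_l)=\nu^l,\ 1\le l\le L\}=\int_{\UN^L}&\Phi_1(U_1)\,
\Phi_2\bigg(\Big(I+\sum_{l=1}^L(x_l-x_{l-1})(I-U_l^{-1})\Big)^{-1}\bigg)\\
&\times\prod_{l=1}^Ld_{\nu^l}\,\chi_{\nu^l}(U_{l+1}U_l^{-1})\,dU_l .
\end{aligned}
\end{equation}
\item The processes $n(x)$ and $\kappa(\nu(x))$ have the same finite-dimensional distributions. With $\tau_k=\inf\{x\ge0:\nu_k(x)<k\}$,
\begin{equation}\label{hit}
(\omega_1,\dots,\omega_S)\overset{d}{=}(\tau_{K_0+1},\dots,\tau_{K_0+S}).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{AT2}.\end{proof}

In particular, $\Pr\{\omega_{j_1}>x_1,\dots,\omega_{j_L}>x_L\}$ is the sum of the nonnegative numbers \eqref{fdd} over the signatures satisfying $\nu^l_{K_0+j_l}\ge K_0+j_l$ for all $l$.

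\subsection{The Results of Outage Probabilities and Average Rates}
For one threshold $x>0$, put $q=x/(1+x)$ and
\[
\varphi_x(U)=\Phi_1(U)\,\Phi_2\big((1-q)U(U-qI)^{-1}\big),\qquad
p_x(\nu)=d_\nu\int\varphi_x(U)\chi_\nu(U^{-1})\,dU .
\]
Theorem~\ref{T2} shows that $p_x$ is the distribution of $\nu(x)$, and that
\begin{equation}\label{marg}
\Pr\{\omega_j>x\}=\sum_{\nu:\ \nu_{K_0+j}\ge K_0+j}p_x(\nu),\qquad 1\le j\le S .
\end{equation}
Since $R_1$ is increasing and $R_2$ is decreasing, \eqref{marg} gives the outage probability of either user on every ordered subchannel. Writing $R_i(\omega)=R_i(0)+\int_0^\omega R_i'(x)\,dx$ gives the exact average rates
\[
\E\sum_{j=1}^SR_i(\omega_j)=S\,R_i(0)+\int_0^\infty R_i'(x)\sum_\nu\big(\kappa(\nu)-K_0\big)p_x(\nu)\,dx .
\]

\begin{remark}
If \eqref{marg} is restricted to a finite set $\mathcal A$ of signatures, the error lies between $0$ and $1-p_x(\mathcal A)$. For $\mathcal A=\{\nu:\max_i|\nu_i-M_1|<J\}$ and any $1<z<1+1/x$,
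\[
1-p_x(\mathcal A)\le z^{-J}\Big[e^{(z-1)\tr\Omega_1}+\Phi_2\big((1+x-xz)^{-1}I\big)\Big].
\]
Indeed, (F3) gives $-n_1\le\nu_i-M_1\le n_0$, where $n_0$ is Poisson with mean $\tr\Omega_1$ and, given $H_2$, $n_1$ is Poisson with mean $x\tr W_2$. The bracket equals $\E z^{n_0}+\E z^{n_1}$, and Markov's inequality applies.
\end{remark}

The representation also gives bounds that do not depend on the relative orientation of the LoS matrices. For a partition $\alpha$ with at most $N$ parts, let $s_\alpha$ be the Schur polynomial and $f^\alpha$ the number of standard Young tableaux. Let $\alpha$ and $\beta$ be independent random partitions with probabilities
\begin{equation}\label{ab}
\frac{f^\alpha}{|\alpha|!}\,e^{-\tr\Omega_1}s_\alpha(\Omega_1)
\qquad\text{and}\qquad
\frac{f^\beta}{|\beta|!}\,\E\big[e^{-x\tr W_2}s_\beta(xW_2)\big].
\end{equation}
These depend on $\bar H_1$ and $\bar H_2$ only through their singular values.

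\begin{theorem}\label{T3}
For $1\le j\le S$ and $k=K_0+j$,
\[
\Pr\Big\{\max_{k\le i\le N}(\alpha_i-\beta_{i-k+1})\ge k-M_1\Big\}\le\Pr\{\omega_j>x\}\le
\Pr\Big\{\min_{1\le i\le k}(\alpha_i-\beta_{N-k+i})\ge k-M_1\Big\}.
\]
Both inequalities are equalities if $N=1$ or $\bar H_1=O$.
\end{theorem}
\begin{proof}See Appendix~\ref{AT3}.\end{proof}

\section{The Special Cases of Co-Directional and Low-Rank LoS}
The terms of \eqref{marg} are integrals over $\UN$, which become expensive as $N$ grows. In this section the series is summed in two cases. The object computed is the polynomial
\[
G_x(\zeta)=\E\,\zeta^{n(x)} .
\]
By \eqref{count}, $\Pr\{\omega_j>x\}$ is the sum of its coefficients of degree at least $K_0+j$.

Choose radii $0<r_-<1-q<r_+$, and define
\[
\int_\Gamma f(u)\,du:=\frac{\zeta}{2\pi\ii}\oint_{|u-q|=r_+}f(u)\,du-\frac1{2\pi\ii}\oint_{|u-q|=r_-}f(u)\,du ,
\]
with both circles oriented counterclockwise. Put
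\[
y(u)=\frac{(1-q)u}{u-q},\qquad w(u)=\frac{u^{M_1}y(u)^{M_2}}{u^N(u-1)^N},\qquad
A(u)=(u-1)\Omega_1+(y(u)-1)\Omega_2 .
\]

\begin{lemma}\label{Lcont}
Let $v_1,\dots,v_N$ be the columns of a Haar unitary matrix, and let $\Psi(u)=\E\exp\sum_jv_j^HA(u_j)v_j$. For arbitrary LoS matrices,
\begin{equation}\label{cont}
G_x(\zeta)=\frac{(-1)^{N(N-1)/2}}{N!}\int_{\Gamma^N}\Delta(u)^2\,\Psi(u)\prod_{j=1}^Nw(u_j)\,du_j .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{Acont}.\end{proof}

The first case includes proportional LoS Gram matrices of any rank, which describe users lying in the same directions from the base station.

\begin{theorem}\label{T4}
Suppose that $\Omega_i=a_iI+b_i\Theta$ for $i=1,2$, where $a_i,b_i$ are real, $b_1b_2\ne0$, and $\Theta$ is Hermitian with distinct eigenvalues $\theta_1,\dots,\theta_N$. Put $c=b_2q(1-q)$, and choose the radii so that $|c/b_1|\notin\{r_-^2,r_-r_+,r_+^2\}$. For $1\le i,j\le N$, define
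\begin{align*}
f_j(u)&=w(u)(u-q)^{N-1}\exp\big[(a_1+b_1\theta_j)(u-1)+(a_2+b_2\theta_j)(y(u)-1)\big],\\
Q_{ij}&=\int_\Gamma\int_\Gamma\frac{(u-v)\,f_i(u)f_j(v)}{c-b_1(u-q)(v-q)}\,du\,dv .
\end{align*}
If $N$ is odd, add a row and a column with $Q_{i,N+1}=-Q_{N+1,i}=\int_\Gamma f_i(u)\,du$ and $Q_{N+1,N+1}=0$. Then
\begin{equation}\label{pf}
G_x(\zeta)=\frac{c_N\,\Pf Q}{(b_1c)^{\lfloor(N-1)^2/4\rfloor}\,\Delta(\theta)} .
\end{equation}
If some $\theta_j$ coincide or $b_1b_2=0$, then $G_x(\zeta)$ is the corresponding limit of \eqref{pf}.
\end{theorem}
\begin{proof}See Appendix~\ref{AT4}.\end{proof}

The entries of $Q$ are polynomials of degree at most two in $\zeta$. All $S$ marginal distributions at a given threshold therefore follow from $O(N^2)$ double integrals. All-one LoS matrices correspond to $a_i=0$, $b_i=M_i$ and $\theta=(N,0,\dots,0)$.

The second case allows arbitrary directions.

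\begin{theorem}\label{T5}
Suppose that $r=\rank(\Omega_1+\Omega_2)$ satisfies $1\le r\le N/2$. Let $A_r(u)$ be the $r\times r$ matrix of $A(u)$ in an orthonormal basis of the range of $\Omega_1+\Omega_2$. Let $R$ exceed the maximum of $\|A_r(u)\|$ on the two circles, and put $\sigma=RI_r+\ii T$. Then
\[
G_x(\zeta)=(-1)^{N(N-1)/2}\;
\frac{\displaystyle\int e^{\tr\sigma}\det\bigg[\int_\Gamma\frac{u^{i+j}\,w(u)\,du}{\det(\sigma-A_r(u))}\bigg]_{i,j=0}^{N-1}dT}
{\displaystyle\int e^{\tr\sigma}(\det\sigma)^{-N}\,dT},
\]
where $T$ ranges over the $r\times r$ Hermitian matrices and both integrals converge absolutely.
\end{theorem}
\begin{proof}See Appendix~\ref{AT5}.\end{proof}

For two rank-one LoS components, the integral over $T$ has dimension at most four for every $N\ge4$.

\section{Analytical Examples}
No simulations are reported. Theorem~\ref{T1} with $L=1$ and $B_1=B$ is instead compared with three cases that can be computed directly.

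For $N=1$, the representation $\pi^{(1)}(u)$ is multiplication by $u^{m+n_0-n_1}$, and the theorem is \eqref{marcum}.

For $N=2$, $m=1$, $\Omega=O$ and $B=\diag(b_1,b_2)\succ0$, the event $\kappa(\nu)=1$ selects the symmetric tensors in block $1$. Its probability is
\[
e^{-b_1-b_2}\sum_{n\ge0}\frac{1}{n!}\,\frac{b_1^{n+1}-b_2^{n+1}}{b_1-b_2}=\frac{b_1e^{-b_2}-b_2e^{-b_1}}{b_1-b_2}.
\]
This equals $\Pr\{|H_{11}|^2/b_1+|H_{12}|^2/b_2>1\}$, which is $\Pr\{n_+(W-B)=1\}$.

For $m=N$ and arbitrary $\Omega,B\succeq0$, the event $\kappa(\nu)=N$ requires $n_1\le n_0$. The terms $(n_0,n_1)=(0,0),(1,0),(1,1)$ give
\[
\Pr\{W\succ B\}=e^{-\tr B}\Big(1+\frac{\tr\Omega B}{N}\Big)+O(\|\Omega\|^2).
\]
The same expansion follows by substituting $W=B+Z$ in the Wishart density, which to first order in $\Omega$ is proportional to $e^{-\tr W}(1-\tr\Omega+\tr(\Omega W)/N)$.

\section{Conclusion}
For two independent Rician channels with i.i.d.\ complex Gaussian scattering, the ordered GSVs were identified in distribution with the crossing times of a walk on the highest weights of the unitary group. This gives their exact joint distribution for arbitrary LoS matrices, together with subchannel outage probabilities, average rates and orientation-free bounds. For co-directional and low-rank LoS components, the marginal distributions were reduced to a Pfaffian and to a low-dimensional integral of a determinant. An efficient evaluation of the general series for large $N$ is not provided here.

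\appendices

\section{Proof of Lemma~\ref{Lprob}}\label{Aprob}
Let $l\le l'$. The projection $E^{(l)}_\nu$ acts only on blocks $0,\dots,l$ and commutes with $\pi^{(l)}$. It therefore commutes with $\pi^{(l')}$, and by (F1) with every $E^{(l')}_{\nu'}$. The products of projections in \eqref{pdef} are thus orthogonal projections that sum to the identity. Since $\rho_\bn\succeq0$ and $\sum_\bn\tr\rho_\bn=1$, the numbers \eqref{pdef} form a probability distribution.

Insert (F1) into \eqref{pdef}, with variables $g_1,\dots,g_L$, and put $U_l=g_l\cdots g_L$. The $U_l$ are independent Haar matrices, and $g_l^{-1}=U_{l+1}U_l^{-1}$. Moreover,
\[
\pi^{(1)}(g_1)\cdots\pi^{(L)}(g_L)=(\det U_1)^m\,U_1^{\otimes n_0}\otimes\bigotimes_{l=1}^L(U_l^{-T})^{\otimes n_l}.
\]
Taking the trace against $\rho_\bn$ and summing the exponential series gives \eqref{pint}.

\section{Proof of Lemma~\ref{Lsupp}}\label{Asupp}
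The Weyl integration formula and the inequality $\Delta(t)^2\le\prod_j(1+t_j^2)^{N-1}$ give
\begin{equation}\label{hua}
\int_{\mathbb H}\det(I+T^2)^{-N}dT<\infty .
\end{equation}
The matrices $u_\epsilon(T)$ are normal, with eigenvalues of modulus in $[\epsilon,1]$. They therefore lie in a compact subset of $\GL$. Let $\mathcal G_k$ be the linear space of holomorphic functions $f$ on $\GL$ with $C_\epsilon f\in\mathcal L_k$. By \eqref{hua}, $\mathcal G_k$ is closed under locally uniform limits. It suffices to prove that $\mathcal M_\nu\subset\mathcal G_k$ when $\kappa(\nu)=k$.

\emph{Step 1: Gaussian elements of $\mathcal G_k$.} Let $X\in\C^{k\times N}$ and $Y\in\C^{(N-k)\times N}$ have independent $\mathcal{CN}(0,1)$ entries. The square matrix obtained by stacking them is almost surely invertible, so
\[
Z=(1-\epsilon)X^HX-\epsilon Y^HY\in\mathcal O_k\quad\text{almost surely}.
\]
For $a,b\in\C^{k\times N}$ and skew-Hermitian $\Xi$, Gaussian integration gives
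\[
\E\,e^{\tr a^HX+\tr X^Hb-\tr\Xi X^HX}=\det(I+\Xi)^{-k}\,e^{\tr a^Hb(I+\Xi)^{-1}} .
\]
The analogous formula holds for $Y$, with $a',b'\in\C^{(N-k)\times N}$. With $U=u_\epsilon(T)$, one has
\[
(I+\ii(1-\epsilon)T)^{-1}=\epsilon I+(1-\epsilon)U,\qquad (I-\ii\epsilon T)^{-1}=(1-\epsilon)I+\epsilon U^{-1}.
\]
Hence
\begin{equation}\label{gauss}
\E\big[e^{\tr a^HX+\tr X^Hb+\tr a'^HY+\tr Y^Hb'}\,e^{-\ii\tr TZ}\big]
\end{equation}
is a nonzero constant times $(C_\epsilon f)(T)$, where
\begin{equation}\label{gen}
f(U)=(\det U)^k\exp\big(\tr\Lambda U+\tr\Lambda'U^{-1}\big),\qquad \Lambda=(1-\epsilon)a^Hb,\quad\Lambda'=\epsilon\,a'^Hb'.
\end{equation}
The function \eqref{gauss} is the Fourier transform of a finite complex measure carried by $\mathcal O_k$. It lies in $L^2$ by \eqref{hua}, so this measure has an $L^2$ density. Thus the function $f$ in \eqref{gen} belongs to $\mathcal G_k$ for all complex matrices with $\rank\Lambda\le k$ and $\rank\Lambda'\le N-k$.

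\emph{Step 2: Polynomial elements.} Fix $g,g'\in\UN$ and put $U'=gUg'$. Take $\Lambda=g'\Lambda_0g$ and $\Lambda'=g^{-1}\Lambda_0'g'^{-1}$, where $\Lambda_0$ is supported in the upper left $k\times k$ block and $\Lambda_0'$ in the lower right $(N-k)\times(N-k)$ block. The exponent in \eqref{gen} becomes $\tr\Lambda_0U'+\tr\Lambda_0'U'^{-1}$.

Derivatives with respect to the entries of these blocks are locally uniform limits of difference quotients. Therefore $\mathcal G_k$ contains $(\det U')^k$ times every polynomial in the entries of the upper left block of $U'$ and the lower right block of $U'^{-1}$.

\emph{Step 3: Highest weight coefficients.} Let $\kappa(\nu)=k$, so that $\nu_k\ge k\ge\nu_{k+1}$, where conditions with an index out of range are omitted. With $\delta_0=1$,
\[
h_\nu(U')=(\det U')^k\prod_{j=1}^k\delta_j(U')^{e_j}\prod_{j=k}^{N-1}\Big(\frac{\delta_j(U')}{\det U'}\Big)^{e_j'}.
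\]
Here $e_k=\nu_k-k$ and $e_k'=k-\nu_{k+1}$, while each remaining exponent is $\nu_j-\nu_{j+1}$. All exponents are nonnegative. By Jacobi's identity, $\delta_j(U')/\det U'$ is the trailing principal minor of order $N-j$ of $U'^{-1}$. Step 2 now shows that $U\mapsto h_\nu(gUg')$ lies in $\mathcal G_k$, and (F2) completes the proof.

\section{Proof of Theorem~\ref{T1}}\label{AT1}
Fix $k_1,\dots,k_L\in\{0,\dots,N\}$.

\emph{Step 1: Smoothing.} Let $D$ be a random matrix, independent of $H$, whose density is smooth and compactly supported in the positive definite cone. The identity is first proved with every $B_l$, $l\ge1$, replaced by $B_l+D$, and with both sides averaged over $D$. In \eqref{pdef} this replaces $D_1$ by $D_1+D$ and affects only block $1$. Until Step 5, $\rho_\bn$ denotes the averaged operator.

Put $\psi(U)=\E\,e^{\tr D(U^{-1}-I)}$. For $U=u_\epsilon(T)$, the matrix
\[
U^{-1}-I=\ii T(I-\ii\epsilon T)^{-1}
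\]
has a negative semidefinite Hermitian part, and $\|U\|\le1$. Consequently
\begin{equation}\label{contr}
|\Phi(U)|\le1,\qquad \big|e^{\tr D'(U^{-1}-I)}\big|\le1\quad\text{for all }D'\succeq0 .
\end{equation}
Integrating by parts $N^2$ times against the density of $D$, in each coordinate direction of $\mathbb H$, and using \eqref{contr} gives
\begin{equation}\label{decay}
|\psi(U)|\le C\,(1+\|U^{-1}-I\|)^{-N^2}\le C\,|\det U|^N .
\end{equation}
The constant $C$ does not depend on $\epsilon$ or $T$.

\emph{Step 2: A recursion for signatures.} Write $E^{(l)}_{[k]}=\sum_{\kappa(\nu)=k}E^{(l)}_\nu$, and define
\begin{align*}
J_l(U)&=\sum_\bn\tr\big(\rho_\bn\,\pi^{(l)}(U)\,E^{(l-1)}_{[k_{l-1}]}\cdots E^{(1)}_{[k_1]}\big),\\
F_{l,k}(U)&=\sum_\bn\tr\big(\rho_\bn\,\pi^{(l)}(U)\,E^{(l)}_{[k]}E^{(l-1)}_{[k_{l-1}]}\cdots E^{(1)}_{[k_1]}\big),\qquad F_l=F_{l,k_l}.
\end{align*}
The term indexed by $\bn$ is bounded in modulus by
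\[
|\det U|^m\max\{\|U\|,\|U^{-1}\|\}^{n_0+\dots+n_L}\tr\rho_\bn .
\]
Since $D$ is bounded, the series converge locally uniformly on $\GL$. The product structure of $\rho_\bn$ gives
\begin{equation}\label{rec}
J_1(U)=\Phi(U)\psi(U)e^{\tr D_1(U^{-1}-I)},\qquad J_{l+1}(U)=e^{\tr D_{l+1}(U^{-1}-I)}F_l(U).
\end{equation}
Also, $J_l=\sum_kF_{l,k}$. By (F1) and Lemma~\ref{Lsupp}, $C_\epsilon F_{l,k}\in\mathcal L_k$. If $\Pi_k$ is the orthogonal projection onto $\mathcal L_k$, it follows that
\begin{equation}\label{proj}
C_\epsilon F_l=\Pi_{k_l}C_\epsilon J_l .
\end{equation}

\emph{Step 3: The same recursion for matrices.} Put $Z_l=W-B_l-D$. Let $\eta_l$ be the distribution of $Z_l$ restricted to the event $\{n_+(Z_i)=k_i\text{ for }i<l\}$. Let $\mu_l$ be its further restriction to $\{n_+(Z_l)=k_l\}$. These measures have bounded integrable densities, because $D$ does. Singular matrices form a null set, and $Z_{l+1}=Z_l-D_{l+1}$. Hence
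\begin{equation}\label{rec2}
\hat\mu_l=\Pi_{k_l}\hat\eta_l,\qquad \hat\eta_{l+1}(T)=e^{\ii\tr D_{l+1}T}\hat\mu_l(T).
\end{equation}
Gaussian integration gives $\E e^{-\ii\tr TW}=\Phi((I+\ii T)^{-1})$, so $\hat\eta_1(T)=J_1((I+\ii T)^{-1})$.

\emph{Step 4: The limit $\epsilon\to0$.} Pointwise, $u_\epsilon(T)\to(I+\ii T)^{-1}$, and so $C_\epsilon J_1\to\hat\eta_1$. By \eqref{contr} and \eqref{decay},
\[
|C_\epsilon J_1(T)|\le C\,|\det(I+\ii(1-\epsilon)T)|^{-N}\le C\det(I+T^2/4)^{-N/2}.
\]
The right side is in $L^2$ by \eqref{hua}, so the convergence holds in $L^2$.

Suppose that $C_\epsilon J_l\to\hat\eta_l$ in $L^2$. Then \eqref{proj} and \eqref{rec2} give $C_\epsilon F_l\to\hat\mu_l$ in $L^2$. The multiplier $e^{\tr D_{l+1}(u_\epsilon(T)^{-1}-I)}$ has modulus at most one and tends pointwise to $e^{\ii\tr D_{l+1}T}$. By \eqref{rec} and \eqref{rec2}, $C_\epsilon J_{l+1}\to\hat\eta_{l+1}$ in $L^2$.

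By induction, $C_\epsilon F_L\to\hat\mu_L$ in $L^2$. The pointwise limit of $C_\epsilon F_L$ is $F_L((I+\ii T)^{-1})$. The two limits are continuous and agree almost everywhere, so they agree at $T=0$:
\[
\Pr\{n_+(W-B_l-D)=k_l,\ 1\le l\le L\}=F_L(I).
\]
The right side is the probability that $\kappa(\nu^l)=k_l$ for all $l$, averaged over $D$.

\emph{Step 5: Removing the smoothing.} Replace $D$ by $sD$ and let $s\downarrow0$. For every Hermitian $Z$ and every $D\succeq0$, one has $n_+(Z-sD)=n_+(Z)$ for all small $s>0$. The left side therefore converges to $\Pr\{n_+(W-B_l)=k_l,\ 1\le l\le L\}$. The series on the right is continuous in $D_1$, since it converges uniformly for bounded $D_1\succeq0$. This proves the theorem.

\section{Proof of Theorem~\ref{T2}}\label{AT2}
Condition on $H_2$, and draw $n_0$ from the Poisson distribution with mean $\tr\Omega_1$. For each integer $b\ge0$, consider the positive semidefinite operator of trace one
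\[
(\Omega_1/\tr\Omega_1)^{\otimes n_0}\otimes(W_2^T/\tr W_2)^{\otimes b},
\]
where the first factor is absent if $n_0=0$. For $0\le a\le b$, take the projections (F1) of
\[
U\mapsto(\det U)^{M_1}U^{\otimes n_0}\otimes(U^{-T})^{\otimes a}\otimes I .
\]
As in Appendix~\ref{Aprob}, they commute and define a joint distribution of signatures $\nu[0],\dots,\nu[b]$. These distributions are consistent in $b$, so they define an infinite sequence. By (F3), each step lowers one entry by one.

Let $P(x)$ be a conditionally independent Poisson process of rate $\tr W_2$, and set $\nu(x)=\nu[P(x)]$. Property 1 holds. Given $H_2$, the vector $(\nu(x_l))_{l\le L}$ has the distribution \eqref{pdef} with $m=M_1$, $\Omega=\Omega_1$ and $D_l=(x_l-x_{l-1})W_2$.

The matrix $\Xi=\sum_l(x_l-x_{l-1})(I-U_l^{-1})$ has a positive semidefinite Hermitian part. Hence $|e^{-\tr\Xi W_2}|\le1$ and $\E e^{-\tr\Xi W_2}=\Phi_2((I+\Xi)^{-1})$. Averaging \eqref{pint} over $H_2$ proves \eqref{fdd}.

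Theorem~\ref{T1}, applied conditionally with $B_l=x_lW_2$, shows that $n(x)$ and $\kappa(\nu(x))$ have the same finite-dimensional distributions. Finally,
\[
\{\omega_j>x\}=\{n(x)\ge K_0+j\},\qquad\{\tau_{K_0+j}>x\}=\{\kappa(\nu(x))\ge K_0+j\}.
\]
The two vectors in \eqref{hit} therefore have the same joint survival function.

\section{Proof of Theorem~\ref{T3}}\label{AT3}
Condition on $H_2$ and use \eqref{pdef} with $L=1$, $m=M_1$, $\Omega=\Omega_1$ and $D_1=xW_2$. The projections (F1) of $U^{\otimes n_0}$ on block $0$ and of $(U^{-T})^{\otimes n_1}$ on block $1$ commute with each other and with $\pi^{(1)}$. Together with $E^{(1)}_\nu$, they define a joint distribution of three signatures: $\alpha$, $(-\beta_N,\dots,-\beta_1)$ and $\nu$.

By Schur--Weyl duality, the trace of $X^{\otimes n}$ on the component of type $\alpha$, with $|\alpha|=n$, is $f^\alpha s_\alpha(X)$. Since $\rho_\bn$ is a product, $\alpha$ and $\beta$ are independent with the distributions \eqref{ab} after averaging over $H_2$. By (F3), almost surely
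\[
\max_{k\le i\le N}(\alpha_i-\beta_{i-k+1})\le\nu_k-M_1\le\min_{1\le i\le k}(\alpha_i-\beta_{N-k+i}).
\]
The bounds follow from \eqref{marg}. If $N=1$, both extremes equal $\alpha_1-\beta_1$. If $\bar H_1=O$, then $\alpha=0$ and both equal $-\beta_{N-k+1}$.

\section{Proof of Lemma~\ref{Lcont}}\label{Acont}
The average of $\varphi_x$ over the unitary conjugates of $\diag u$ is
\[
\bar\varphi(u)=\Psi(u)\prod_ju_j^{M_1}y(u_j)^{M_2}.
\]
It is symmetric and holomorphic on $(\C\setminus\{q\})^N$. Since $M_1+M_2>N$, the function $w$ has no pole at $0$. The circles of $\Gamma$ can therefore be deformed into circles centered at $0$, with radii in $(q,1)$ and $(1,\infty)$. In the region $|u_j|>q$, expand
\[
\Delta(u)\bar\varphi(u)=\sum_{\ell\in\mathbb Z^N}a_\ell\prod_iu_i^{\ell_i+N-1}.
\]
The series converges absolutely on the contours, and $a_\ell$ is antisymmetric in $\ell$. By (F4) and the orthogonality of characters, $p_x(\nu)=d_\nu a_\ell$ when $\ell_i=\nu_i-i+1$.

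For integers $s$ and $1\le b\le N$,
\begin{equation}\label{mono}
\int_\Gamma\frac{u^{s+N-1-b}}{(u-1)^N}\,du=\zeta^{\mathbf 1\{s\ge1\}}\binom{s+N-1-b}{N-1},
\end{equation}
where the binomial coefficient, read as a polynomial in $s$, is the residue at $u=1$. Indeed, for $s\ge1$ the integrand is regular inside the inner circle. For $s\le0$ it is $O(|u|^{-2})$ at infinity, so the outer integral vanishes.

Taking successive differences of adjacent columns gives
\[
\det\Big[\binom{\ell_i+N-1-b}{N-1}\Big]_{i,b=1}^N=\det\Big[\frac{\ell_i^{\,b-1}}{(b-1)!}\Big]_{i,b=1}^N=(-1)^{N(N-1)/2}\,\frac{\Delta(\ell)}{c_N}.
\]
Since $\Delta(u)\prod_iu_i^{-N}=\det[u_i^{-b}]_{i,b=1}^N$, termwise integration with \eqref{mono} shows that the right side of \eqref{cont} equals
\[
\frac1{N!}\sum_{\ell\in\mathbb Z^N}\zeta^{\#\{i:\,\ell_i\ge1\}}\,\frac{\Delta(\ell)}{c_N}\,a_\ell=\sum_\nu\zeta^{\kappa(\nu)}p_x(\nu).
\]
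By Theorem~\ref{T2}, this is $G_x(\zeta)$.

\section{Proof of Theorem~\ref{T4}}\label{AT4}
Put $g(u)=b_1(u-1)+b_2(y(u)-1)$. The HCIZ formula \cite{IZ} gives
\[
\Psi(u)=c_N\,\frac{\det[e^{\theta_ig(u_j)}]}{\Delta(\theta)\,\Delta(g(u_1),\dots,g(u_N))}\prod_je^{a_1(u_j-1)+a_2(y(u_j)-1)} .
\]
A direct calculation gives
\[
g(u)-g(v)=-(u-v)\,\frac{c-b_1(u-q)(v-q)}{(u-q)(v-q)} .
\]
Let $K(u,v)=(u-v)/\big(c-b_1(u-q)(v-q)\big)$, which is bounded on the contours by the choice of radii. Then \eqref{cont} becomes
\begin{equation}\label{pre}
G_x(\zeta)=\frac{c_N}{N!\,\Delta(\theta)}\int_{\Gamma^N}\prod_{i<j}K(u_i,u_j)\,\det[f_i(u_j)]\prod_jdu_j .
\end{equation}

Schur's Pfaffian identity, in the form given in \cite{Stembridge}, states that for an even number of variables
\[
\Pf\Big[\frac{z_i-z_j}{1-z_iz_j}\Big]=\prod_{i<j}\frac{z_i-z_j}{1-z_iz_j}.
\]
Apply it with $z_j=(b_1/c)^{1/2}(u_j-q)$, adding $z_{N+1}=-1$ if $N$ is odd. This yields
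\[
\prod_{i<j}K(u_i,u_j)=(b_1c)^{-\lfloor(N-1)^2/4\rfloor}\,\Pf[K(u_i,u_j)],
\]
where for odd $N$ the matrix is bordered antisymmetrically by a last column of ones. De Bruijn's identity \cite{deBruijn}, which holds for any complex measure, is
\[
\int_{\Gamma^N}\Pf[K(u_i,u_j)]\,\det[f_i(u_j)]\prod_jdu_j=N!\,\Pf Q .
\]
Substitution in \eqref{pre} gives \eqref{pf}.

This evaluation of the integral in \eqref{cont} holds for all real parameters with $b_1b_2\ne0$ and distinct $\theta_j$. The integral is continuous in these parameters, which proves the statement about limits.

\section{Proof of Theorem~\ref{T5}}\label{AT5}
By the invariance of the Haar measure, $\Psi(u)=h(I_r)$, where
\[
h(P)=\E\exp\sum_{j=1}^N\tilde v_j^HP^{1/2}A_r(u_j)P^{1/2}\tilde v_j,\qquad P\succ0,
\]
and $\tilde v_j$ consists of the first $r$ entries of $v_j$. Since $\sum_j\tilde v_j\tilde v_j^H=I_r$, one has $|h(P)|\le e^{R'\tr P}$ on the contours for some $R'<R$.

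Gaussian integration over $X=(x_1,\dots,x_N)\in\C^{r\times N}$, followed by the polar decomposition with $P=XX^H$, gives
\begin{equation}\label{lap}
\prod_{j=1}^N\det(\sigma-A_r(u_j))^{-1}=\pi^{-rN}\int e^{-\sum_jx_j^H(\sigma-A_r(u_j))x_j}\,dX
=C_{r,N}\int_{P\succ0}e^{-\tr\sigma P}(\det P)^{N-r}h(P)\,dP,
\end{equation}
where $C_{r,N}>0$ depends only on $r$ and $N$.

Since $\|\sigma^{-1}A_r(u_j)\|\le R'/R<1$, the left side of \eqref{lap} is bounded by a constant times $\det(R^2I_r+T^2)^{-N/2}$, uniformly on the contours. This bound is integrable for $N\ge2r$, by the estimate used for \eqref{hua}. Fourier inversion can therefore be applied at $P=I_r$. Dividing by the same inversion formula with $A_r=O$ and $h=1$ gives
\[
\Psi(u)=\frac{\int e^{\tr\sigma}\prod_j\det(\sigma-A_r(u_j))^{-1}\,dT}{\int e^{\tr\sigma}(\det\sigma)^{-N}\,dT}.
\]
Insert this into \eqref{cont} and interchange the integrals. The theorem follows from Andr\'eief's identity,
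\[
\frac1{N!}\int_{\Gamma^N}\Delta(u)^2\prod_jf(u_j)\,du_j=\det\Big[\int_\Gamma u^{i+j}f(u)\,du\Big]_{i,j=0}^{N-1},
\]
with $f(u)=w(u)/\det(\sigma-A_r(u))$.

\begin{thebibliography}{99}
\bibitem{ChenDing} Z. Chen and Z. Ding, ``On the distribution of GSVD,'' arXiv:1902.09134, 2019.
\bibitem{Rao} C. Rao, Z. Ding, K. Cumanan, and X. Dai, ``Asymptotic performance of the GSVD-based MIMO-NOMA communications with Rician fading,'' arXiv:2309.09711, 2023.
\bibitem{James} A. T. James, ``Distributions of matrix variates and latent roots derived from normal samples,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{Shimizu} K. Shimizu and H. Hashiguchi, ``Exact distribution of the noncentral complex Roy's largest root statistic via Pieri's formula,'' arXiv:2507.21508, 2025.
\bibitem{Jin} S. Jin, M. R. McKay, X. Gao, and I. B. Collings, ``MIMO multichannel beamforming: SER and outage using new eigenvalue distributions of complex noncentral Wishart matrices,'' arXiv:cs/0611007, 2006.
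\bibitem{Davis} A. W. Davis, ``Invariant polynomials with two matrix arguments extending the zonal polynomials: Applications to multivariate distribution theory,'' \emph{Ann. Inst. Statist. Math.}, vol. 31, 1979.
\bibitem{Diaz} J. A. D\'iaz-Garc\'ia and R. Guti\'errez-J\'aimez, ``Doubly noncentral singular matrix variate beta distributions,'' arXiv:0904.2138, 2009.
\bibitem{Johnson} N. L. Johnson, ``On an extension of the connexion between Poisson and $\chi^2$ distributions,'' \emph{Biometrika}, vol. 46, 1959.
\bibitem{Biane} P. Biane, ``Quantum random walk on the dual of SU($n$),'' \emph{Probab. Theory Related Fields}, vol. 89, 1991.
\bibitem{Kuperberg} G. Kuperberg, ``Random words, quantum statistics, central limits, random matrices,'' arXiv:math/9909104, 1999.
\bibitem{BO} A. Borodin and G. Olshanski, ``The ASEP and determinantal point processes,'' arXiv:1608.01564, 2016.
\bibitem{KV} M. Kashiwara and M. Vergne, ``Functions on the Shilov boundary of the generalized half plane,'' in \emph{Non-Commutative Harmonic Analysis}, Lecture Notes in Math., vol. 728. Springer, 1979.
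\bibitem{BW} G. Borot and R. Wulkenhaar, ``A note on BKP for the Kontsevich matrix model with arbitrary potential,'' \emph{SIGMA}, vol. 20, 2024.
\bibitem{Onatski} A. Onatski, ``Detection of weak signals in high-dimensional complex-valued data,'' arXiv:1207.7098, 2012.
\bibitem{GW} R. Goodman and N. R. Wallach, \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
\bibitem{Fulton} W. Fulton, ``Eigenvalues, invariant factors, highest weights, and Schubert calculus,'' \emph{Bull. Amer. Math. Soc.}, vol. 37, 2000.
\bibitem{IZ} C. Itzykson and J.-B. Zuber, ``The planar approximation. II,'' \emph{J. Math. Phys.}, vol. 21, 1980.
\bibitem{Stembridge} J. R. Stembridge, ``Nonintersecting paths, Pfaffians, and plane partitions,'' \emph{Adv. Math.}, vol. 83, 1990.
\bibitem{deBruijn} N. G. de Bruijn, ``On some multiple integrals involving determinants,'' \emph{J. Indian Math. Soc.}, vol. 19, 1955.
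\end{thebibliography}

\end{document}
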